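\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\sech}{sech}

\title{\textbf{A Short Analysis of Pure Exploration\\ with Structured Preference Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit best-arm identification when arms have $d$-dimensional features and each query reveals a noisy winner among $K$ arms. Gupta, Saha and Katariya showed that a static allocation finds the best arm in $\tilde O(\frac{d^2}{K\Delta^2})$ queries, where $\Delta$ is the smallest utility gap and a curvature constant is suppressed. Most of their proof is spent on a confidence bound for the maximum likelihood estimate. We prove that bound from one directional derivative and one Gaussian integral, with Hoeffding's lemma as the only quoted result. The interval is four times narrower. The sample complexity bound then follows with its original constant, without the Kiefer--Wolfowitz theorem or a rounding procedure. We also make explicit the burn-in conditions that the original statements need, and give a short proof of the accompanying lower bound.
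\end{abstract}

\section{Introduction}

A multi-armed bandit reports a numerical reward for the arm that was pulled. A dueling bandit reports only which of two arms won a comparison \citep{yue}. The multinomial logit (MNL) model extends this to $K\ge2$ arms, each of which wins with probability proportional to the exponential of its utility. In the structured version, the utility of an arm $a\in\R^d$ is $\ip{\theta^*}{a}$ for an unknown $\theta^*$.

\citet{gsk}, henceforth GSK, studied how many queries are needed to find the best arm in this model. Their main result is an $\tilde O(\frac{d^2}{K\Delta_{\min}^2})$ sample complexity bound (their Theorem~2), together with the confidence bound for $\theta^*$ that carries its difficulty (their Theorem~1). We prove both, and keep their numbering.

The challenge is that the maximum likelihood estimate is a nonlinear function of the feedback, and the likelihood is only assumed to be well curved near $\theta^*$. Following \citet{li}, GSK first localize the estimate with a covering argument and a lemma on smooth injections. They then split its error into a linear term and a remainder. A second concentration inequality handles the linear term, and a perturbation expansion of an inverse matrix handles the remainder. The proof uses five lemmas.

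The purpose of that split in \citet{li} is to obtain a width free of $\sqrt d$. The width in GSK contains $\sqrt d$ and holds in all directions at once, so their bound says exactly that the estimate lies in an ellipsoid. We maximize the likelihood over this ellipsoid. A maximizer on the boundary forces the score at $\theta^*$ to be large, and a Gaussian integral shows that this is unlikely. A maximizer in the interior is global by concavity. Existence, localization and the final bound thus come from the same step.

Two points in the printed statements need repair. The proof of GSK's Theorem~1 uses a condition on the radius of curvature control that its statement omits. We prove the theorem both under that condition alone and under the printed eigenvalue condition, with their smoothness assumption read as a uniform norm bound. Appendix~\ref{app} shows that weaker readings make the statement false. Also, their Theorem~2 leaves out the initial exploration rounds, which we display.

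\textbf{Related work.}
Our tools are known, and the contribution is the shorter route. The closest argument is that of \citet{shah} and \citet{zhu} for comparison models; see also \citet{filippi} for generalized linear bandits. It treats an estimate constrained to a bounded set. It uses a second-order expansion, a Hessian bound on the whole set, and a tail inequality for quadratic forms such as that of \citet{hsu}. The constraint can be removed by convex localization \citep[see][]{hjort,chardon}, and our boundary argument is a first-order form of that idea. Compared with this combination, we need no second-order expansion and no general inequality for quadratic forms. From \citet{hsu} we borrow only the opening step, averaging over a Gaussian direction. With the right covariance the average is explicit, so their spectral estimates and parameter optimization are not needed. Longer arguments give widths free of $\sqrt d$ in prescribed directions \citep{li,jun,leeoh}, which we do not attempt.

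The passage from a confidence bound to a stopping time follows \citet{soare}, as in GSK. Both papers bound the design value through a continuous relaxation and rounding. We use an exchange inequality of \citet{madan} instead, and prove it in full. The lower bound uses the change of measure of \citet{kaufmann} and the same alternative instances as GSK. For arms without features, \citet[Theorem~7]{saha} obtained a bound of the same order by linear programming duality.

\section{Problem Setting}

Write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The arms are $\calA=\{a_1,\dots,a_N\}\subset\R^d$, with $N\ge2$. The arm $a_1$ is the unique maximizer of $\ip{\theta^*}{a}$. Put $\Delta_{1j}=\ip{\theta^*}{a_1-a_j}$ and $\Delta_{\min}=\min_{j\ge2}\Delta_{1j}$.

An action is a matrix $X\in\R^{d\times K}$ whose columns $x_1,\dots,x_K$ are arms. Here $K\ge2$, and columns may repeat, as in GSK's algorithm. Let $\mu^X(\theta)$ be the probability vector with entries
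\[
\mu^X_i(\theta)=\frac{\exp\ip{\theta}{x_i}}{\sum_{k=1}^K\exp\ip{\theta}{x_k}}.
\]
In round $s$ the learner plays $X_s$, and we write $\mu_s=\mu^{X_s}$. A winning position is drawn from $\mu_s(\theta^*)$ with fresh randomness, and the learner sees its indicator vector $y_s\in\{0,1\}^K$. Given $\delta\in(0,1)$, the learner must stop at some time $\tau$ and return an arm $\hat a$ that equals $a_1$ with probability at least $1-\delta$.

\section{Confidence Bound}

Fix actions $X_1,\dots,X_t$ and put $V=\sum_{s\le t}X_sX_s^\top$. The log-likelihood $\ell(\theta)=\sum_{s,i}y_{s,i}\log\mu_{s,i}(\theta)$ has derivatives
\[
\nabla\ell(\theta)=\sum_{s}X_s\big(y_s-\mu_s(\theta)\big),
\qquad
\nabla^2\ell(\theta)=-\sum_sX_sC_s(\theta)X_s^\top,
\]
where $C_s=\operatorname{diag}(\mu_s)-\mu_s\mu_s^\top$. Define the averaged matrices
\[
f_s(\theta)=\int_0^1C_s\big(\theta^*+q(\theta-\theta^*)\big)\,dq,
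\qquad
F(\theta)=\sum_sX_sf_s(\theta)X_s^\top .
\]
GSK write $F(\theta,\theta^*)$ for $F(\theta)$. With $Z=\nabla\ell(\theta^*)$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:grad}
\nabla\ell(\theta^*+u)=Z-F(\theta^*+u)\,u .
\end{equation}

\begin{assumption}\label{as1}
There are $\alpha,\kappa>0$ such that $F(\theta)\succeq\kappa V$ whenever $\|\theta-\theta^*\|_2\le\alpha$.
\end{assumption}

\begin{assumption}\label{as2}
There is $\tilde\lambda>0$ such that $S_{s,i}(\theta)=\int_0^1(\partial_if_s)(\theta^*+q(\theta-\theta^*))\,dq$ has operator norm at most $\tilde\lambda$ for all $s\in[t]$, $i\in[d]$ and $\theta\in\R^d$.
\end{assumption}

The constant $\kappa_\alpha$ of GSK is the largest admissible $\kappa$. Note that $v^\top C_s(\theta)v$ is the variance of $v_i$ when $i\sim\mu_s(\theta)$. It is nonnegative and vanishes exactly when $v$ is constant, so the kernel of $\nabla^2\ell(\theta)$ does not depend on $\theta$. Since $\nabla^2\ell(\theta^*)=-F(\theta^*)$, Assumption~\ref{as1} and $V\succ0$ make $\ell$ strictly concave.

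\begin{theorem}\label{thm:conf}
Let $D=d+\log(1/\delta)$. Suppose that Assumption~\ref{as1} holds, and that either
\begin{enumerate}
\item[(a)] Assumption~\ref{as2} holds and $\lmin(V)\ge64\tilde\lambda^2dD/\kappa^4$, or
\item[(b)] $\lmin(V)\ge4D/(\kappa\alpha)^2$.
\end{enumerate}
Then, with probability at least $1-\delta$, the function $\ell$ has a unique maximizer $\hat\theta$, and
\[
|\ip{x}{\hat\theta-\theta^*}|\le\frac2\kappa\sqrt{d+\log(1/\delta)}\;\|x\|_{V^{-1}}
\qquad\text{for all }x\in\R^d .
\]
\end{theorem}

\begin{proof}
Put $r=2\sqrt D/\kappa$. We first check that
\begin{equation}\label{eq:curv}
u^\top F(\theta^*+u)\,u\ \ge\ \tfrac34\kappa r^2=\tfrac32r\sqrt D
\qquad\text{whenever }\|u\|_V=r .
\end{equation}
Such a $u$ has $\|u\|_2\le r/\sqrt{\lmin(V)}$. In case (b) this is at most $\alpha$, and Assumption~\ref{as1} applies. In case (a) it is at most $\kappa/(4\tilde\lambda\sqrt d)$. Then $f_s(\theta^*+u)-f_s(\theta^*)=\sum_iu_iS_{s,i}(\theta^*+u)$ has norm at most $\tilde\lambda\|u\|_1\le\kappa/4$, so $F(\theta^*+u)\succeq F(\theta^*)-\frac\kappa4V\succeq\frac34\kappa V$.

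Now let $\hat u$ maximize $\ell(\theta^*+u)$ over the compact ellipsoid $\|u\|_V\le r$. If $\hat u$ is interior, then $\hat\theta=\theta^*+\hat u$ is the unique global maximizer by strict concavity, and the claim follows from Cauchy--Schwarz. If $\hat u$ is on the boundary, the outward derivative $\ip{\hat u}{\nabla\ell(\theta^*+\hat u)}$ is nonnegative. Then \eqref{eq:grad} and \eqref{eq:curv} give
\[
r\|Z\|_{V^{-1}}\ \ge\ \ip{\hat u}{Z}\ \ge\ \hat u^\top F(\theta^*+\hat u)\,\hat u\ \ge\ \tfrac32r\sqrt D .
\]

It remains to show that $\|Z\|_{V^{-1}}\ge\frac32\sqrt D$ has probability at most $\delta$. Hoeffding's lemma states that $\E e^{\xi-\E\xi}\le e^{L^2/8}$ if $\xi$ lies in an interval of length $L$ \citep{hoeffding}. For fixed $g\in\R^d$, the variable $\ip{g}{X_sy_s}$ is one of the coordinates of $X_s^\top g$, so we may take $L^2=2\|X_s^\top g\|_2^2$. The rounds are independent, and hence $\E e^{\ip gZ}\le e^{\|g\|_V^2/4}$. Average this over an independent $g\sim\mathcal N(0,V^{-1})$, for which $\|g\|_V^2$ is $\chi^2_d$:
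\[
\E\exp\big(\tfrac12\|Z\|_{V^{-1}}^2\big)
=\E_g\E\,e^{\ip gZ}
\le\E_g\,e^{\|g\|_V^2/4}=2^{d/2}.
\]
By Markov's inequality, the probability in question is at most $2^{d/2}e^{-9D/8}\le\delta$.
\end{proof}

\begin{remark}
Theorem~1 of GSK has the eigenvalue condition in (a), the constant $8$ in place of $2$, probability $1-3\delta$, and the extra hypothesis $\|a_i\|_2\le1$. Its proof also takes $\alpha\ge\frac4\kappa\sqrt{D/\lmin(V)}$. This implies (b), so case (b) already covers everything that their proof covers, and does so without Assumption~\ref{as2}. Case (a) shows that the condition on $\alpha$ can be dropped instead. GSK print Assumption~\ref{as2} with $\lmax$ for the norm and the random $\hat\theta$ for $\theta$. Either change makes case (a) false, even with their constants (Appendix~\ref{app}).
\end{remark}

For an infinite sequence of actions, write $V_t$ and $\hat\theta_t$ for the quantities after $t$ rounds, and put
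\[
D_t=d+\log(3N^2t^2/\delta),
\qquad
w_t(x)=\frac8\kappa\sqrt{D_t}\,\|x\|_{V_t^{-1}} .
\]
Applying Theorem~\ref{thm:conf} at level $\delta/(3N^2t^2)$ and summing over $t$ gives the following.

\begin{corollary}\label{cor}
Fix $(X_s)_{s\ge1}$ and an integer $t'\ge1$. Suppose that for every $t\ge t'$ the hypotheses of Theorem~\ref{thm:conf} hold with $V=V_t$, $D=D_t$ and a common $\kappa$. Then, with probability at least $1-\delta$, for all $t\ge t'$ the estimate $\hat\theta_t$ exists and $|\ip{x}{\hat\theta_t-\theta^*}|\le w_t(x)/4$ for all $x\in\R^d$.
\end{corollary}

\section{Algorithm}

We analyze the static allocation strategy of GSK with its original threshold. Its actions do not depend on the feedback. If some are drawn at random, as in the initial exploration, we condition on them.

\subsection{Stopping Criterion}

Say that $a_i$ \emph{passes} at time $t$ if $\hat\theta_t$ exists and
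\begin{equation}\label{eq:stop}
\ip{\hat\theta_t}{a_i-a_j}\ge w_t(a_i-a_j)\qquad\text{for all }j\in[N].
\end{equation}
Testing starts at time $t'$, when the initial exploration ends. The algorithm stops at the first time $\tau\ge t'$ at which an arm passes, and returns that arm as $\hat a$.

\subsection{Action-Selection Strategy}

The actions are chosen to make $\rho_t=\max_{i,j}\|a_i-a_j\|^2_{V_t^{-1}}$ small. Let $\rho_t^*$ be its minimum over all choices of $t$ actions with $V_t\succ0$. A strategy is \emph{$(1+\beta)$-approximate} if $\rho_t\le(1+\beta)\rho_t^*$ for all $t\ge t'$. As in GSK's proof, the factor refers to the squared norm. A strategy within this factor of the continuous relaxation also qualifies, since relaxing can only lower the minimum.

The next bound follows from \citet[Lemma~9]{madan}. The proof through the leverages of an enlarged design also appears in \citet[Lemma~8]{fampa}.

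\begin{lemma}\label{lem:design}
If $\calA$ spans $\R^d$ and $Kt\ge d$, then $\rho_t^*\le4d/(Kt-d+1)$.
\end{lemma}

\begin{proof}
Let $n=Kt$, and choose $x_1,\dots,x_n\in\calA$ to maximize the determinant of $U=\sum_{i=1}^nx_ix_i^\top$. For any $x_0\in\calA$, put $W=U+x_0x_0^\top$ and $h_i=\|x_i\|_{W^{-1}}^2$. Then $\sum_{i=0}^nh_i=d$ and $\det(W-x_ix_i^\top)=(1-h_i)\det W$. This determinant is largest at $i=0$, so $h_0\le d/(n+1)$. Therefore
\[
\|x_0\|^2_{U^{-1}}=\frac{\det W}{\det U}-1=\frac{h_0}{1-h_0}\le\frac{d}{n-d+1}.
\]
Group $x_1,\dots,x_n$ into $t$ actions and apply the triangle inequality to $a_i-a_j$.
\end{proof}

\section{Analysis}

\subsection{Sample Complexity - Upper Bound}

\begin{theorem}\label{thm:upper}
Under the hypotheses of Corollary~\ref{cor}, run a $(1+\beta)$-approximate strategy with the stopping criterion \eqref{eq:stop}. With probability at least $1-\delta$, it stops, returns $\hat a=a_1$, and satisfies
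\[
\tau\le\max\Big\{t',\ \frac{512(1+\beta)}{\kappa^2\Delta_{\min}^2}\big(d+\log(3N^2\tau^2/\delta)\big)\frac dK\Big\}.
\]
\end{theorem}

GSK leave the term $t'$ implicit. It cannot be omitted, because the algorithm never stops before $t'$ and this input can be arbitrarily large.

\begin{proof}
Work on the event of Corollary~\ref{cor}, and let $t\ge t'$. If $a_i$ passes, then $\ip{\theta^*}{a_i-a_1}\ge\frac34w_t(a_i-a_1)\ge0$, so $a_i=a_1$. If $a_1$ does not pass, then for some $j\ne1$,
\[
\Delta_{\min}\le\ip{\theta^*}{a_1-a_j}<\tfrac54w_t(a_1-a_j)\le\frac{10}\kappa\sqrt{D_t\rho_t}.
\]
Lemma~\ref{lem:design} applies because $V_t\succ0$, and turns this into
\begin{equation}\label{eq:running}
Kt-d+1<\frac{400(1+\beta)\,d\,D_t}{\kappa^2\Delta_{\min}^2}.
\end{equation}
This fails for large $t$, so $\tau$ is finite. Either $\tau=t'$, or \eqref{eq:running} holds at $t=\tau-1$.

To absorb the lower-order terms on the left, we note that the hypotheses force $t\ge4d$. Indeed, add \eqref{eq:curv} for $u$ and $-u$ and use \eqref{eq:grad}. Two probability vectors are at Euclidean distance at most $\sqrt2$, so Cauchy--Schwarz gives
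\[
3r\sqrt{D_t}\le\sum_{s\le t}\ip{X_s^\top u}{\mu_s(\theta^*+u)-\mu_s(\theta^*-u)}\le r\sqrt{2t}.
\]
Thus $t\ge\frac92D_t\ge4d$. As $K\ge2$, it follows that $Kt-d+1\ge\frac45K(t+1)$. Substituting this in \eqref{eq:running} at $t=\tau-1$ proves the bound, with $500$ in place of $512$.
\end{proof}

\subsection{Sample Complexity - Lower Bound}

This subsection is independent of the preceding proofs. Call an algorithm \emph{$\delta$-correct} if, for every parameter with a unique best arm, it stops almost surely and returns that arm with probability at least $1-\delta$. Let $n_X$ be the expected number of times it plays $X$ under $\theta^*$. Like GSK, we use Lemma~1 of \citet{kaufmann} in the following form. If the algorithm is $\delta$-correct and $\theta$ has a unique best arm other than $a_1$, then
\begin{equation}\label{eq:kcg}
\sum_Xn_X\,\KL{\mu^X(\theta^*)}{\mu^X(\theta)}\ge\log\frac1{2.4\delta}.
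\end{equation}
GSK bound each winning probability by $e/(K-1)$, and then use a monotonicity argument that needs $K$ large. It is enough to note that the winning probabilities sum to one. This works for every $K$ and removes their factor $(1-1/K)/e$.

\begin{theorem}\label{thm:lower}
Let $N=d$, let the arms be linearly independent, and let $\epsilon>0$ satisfy $\Delta_{1j}+\epsilon\le1$ for all $j\ge2$. Then every $\delta$-correct algorithm has
\[
\E_{\theta^*}[\tau]\ge\sum_{j=2}^d\frac1{(\Delta_{1j}+\epsilon)^2}\log\frac1{2.4\delta}.
\]
\end{theorem}

\begin{proof}
Fix $j\ge2$ and put $h=\Delta_{1j}+\epsilon\le1$. By linear independence, some $\theta$ raises the utility of $a_j$ by $h$ and leaves the others unchanged. Its unique best arm is $a_j$. Let $p=p_j^X$ be the probability under $\theta^*$ that a copy of $a_j$ wins in $X$. Then
\[
\KL{\mu^X(\theta^*)}{\mu^X(\theta)}=\log\big(1+p(e^h-1)\big)-ph\le p(e^h-1-h)\le ph^2 .
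\]
By \eqref{eq:kcg}, $\sum_Xn_Xp_j^X\ge(\Delta_{1j}+\epsilon)^{-2}\log\frac1{2.4\delta}$. Sum over $j$, using $\sum_jp_j^X\le1$ and $\sum_Xn_X=\E_{\theta^*}[\tau]$.
\end{proof}

\begin{remark}
We do not claim that Theorems~\ref{thm:upper} and~\ref{thm:lower} match. For linearly independent arms, some $u$ has $\ip{u}{a_i}=1$ for all $i$. Then $F(\theta)u=0$, so Assumption~\ref{as1} fails on these instances.
\end{remark}

\section{Conclusion}

The confidence bound of GSK follows from maximizing the likelihood over the confidence ellipsoid itself and evaluating one Gaussian integral. An exchange argument then gives their sample complexity bound. Like their Theorem~2, ours takes the approximation factor $\beta$ as given. We have not treated the batched adaptive algorithm that they analyze in their appendix.

\appendix
\begin{center}
\Large\textsc{Supplementary Material}
\end{center}

\section{Confidence Bound: The Reading of Assumption~\ref{as2}}\label{app}

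The two examples below are not used in any proof. They show that, with no condition on $\alpha$, Theorem~1 of GSK fails under either weakening of Assumption~\ref{as2}. In both, $d=1$, $K=2$, $\alpha=1$ and $\delta=1/10$, and $\kappa$ is the largest constant allowed in Assumption~\ref{as1}.

\paragraph{Bounding only the largest eigenvalue.}
Play $X_s=(1,-1)$ in every round, so that $V=2t$. Let $\theta^*\ge1$ and $h=\sech^2\theta^*$. We have $C_s(\theta)=\frac14\sech^2(\theta)J$, where $J=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Since $\sech^2\theta\ge e^{-2}h$ for $|\theta-\theta^*|\le1$, we get $\kappa\ge h/(2e^2)$. For $u\neq0$,
\[
S_{s,1}(\theta^*+u)=\frac{m(u)}{4u^2}J,
\qquad
m(u)=\tanh(\theta^*+u)-\tanh\theta^*-hu .
\]
If $u\ge-\theta^*$, then $m(u)\le0$ because $\tanh$ is concave on $[0,\infty)$. Otherwise $m(u)\le h|u|-\frac12\le\frac12h^2u^2$. Hence $\lmax(S_{s,1}(\theta))\le\tilde\lambda:=h^2$ for every $\theta$, including $\theta^*$ by continuity.

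The eigenvalue condition in (a) therefore holds once $t\ge512e^8D$, whatever $\theta^*\ge1$ is. Fix such a $t$ and let $\theta^*\to\infty$. With probability tending to one, the arm $+1$ wins every round. The likelihood is then strictly increasing and has no maximizer.

\paragraph{Bounding the norm only at $\hat\theta$.}
Let $\theta^*=1$, $t=2$, $X_1=(1,-1)$ and $X_2=(\eta,-\eta)$, with $0<\eta<1/2$. Then $2\le V\le4$ and $\kappa\ge\frac14\sech^22$. If the two winners have the same sign, the likelihood has no maximizer. Otherwise $\hat\theta$ solves
\[
\tanh\hat\theta+\eta\tanh(\eta\hat\theta)=\pm(1-\eta),
\]
so $|\tanh\hat\theta|\ge1-2\eta$, and $|\hat\theta|\to\infty$ as $\eta\to0$. Since $0\preceq f_s\preceq I$,
\[
\|S_{s,1}(\hat\theta)\|=\frac{\|f_s(\hat\theta)-f_s(\theta^*)\|}{|\hat\theta-\theta^*|}\le\frac1{|\hat\theta-1|}\to0 .
\]
So $\tilde\lambda$ may be taken to tend to zero, and the eigenvalue condition in (a) holds for small $\eta$. The claimed width stays bounded, so the conclusion fails for every outcome.

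\end{document}
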